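# One Ball of Mass: The Exact Threshold for Robustly Recovering the Topology of a Regular Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Precision and Recall (TopP&R) evaluates a generative model by thresholding a kernel density estimator (KDE), with the aim of keeping topological signal and discarding noise. We determine when this aim can be met. Suppose that the support in $\mathbb R^d$ is full-dimensional and $\tau$-regular, so that a ball of radius $\tau$ rolls on both sides of its boundary. Suppose also that the density on the support is at least $\mu$ divided by the volume of this ball, and that an adversary replaces a fraction $\rho$ of the data. For a fixed ratio $2\rho/\mu<1$, the minimax sample size for recovering the support up to ambient isotopy is

$$(1+o(1))\,\frac{\log(1/\mu)+\frac d2\log d}{\mu-2\rho+2\rho\log(2\rho/\mu)}$$

as the numerator grows, and the breakdown point is $\mu/2$. The dimension may be fixed or growing; the lower bounds assume $\mu\le4^{-d}$. In high dimension, this sample size can be exponentially smaller than that of a dense sample. The underlying geometric theorem says that two $\tau$-regular sets are isotopic unless one contains a ball of radius $\tau$ that misses the other. Hence precision and recall above $1-\mu$ certify the topology of a generator in the same class. When the density is also bounded above, we give robust guarantees for an explicit two-level KDE, including on submanifolds whose codimension is small relative to their dimension.

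## 1 Introduction

Precision and recall measure the fidelity and diversity of a generative model by comparing its support with that of the real data [1, 2]. Outliers can ruin a support estimate. Kim, Jang, Kim and Yoo [3] therefore proposed TopP&R, which keeps only a superlevel set of a KDE. They asked what distinguishes signal from noise, where the dividing line lies, and how much confidence the result deserves.

Their consistency theorem concerns the two scores. It lets the bandwidth $h$ tend to zero and assumes a noise fraction $o(\sqrt{h^d/n})$. It does not say when the topology of the support can be recovered, or how the answer depends on the dimension.

The standard theory of topological inference starts from a sample that is dense at a fraction of the reach [4, 5, 6]. Minimax lower bounds match this theory up to constants that depend on the dimension [7, 8]. These constants are exponential. In dimension 32, where TopP&R operates, halving the radius of a ball divides its volume by more than four billion.

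In this paper, we find the exact threshold for regular full-dimensional supports. The unit of signal is the mass $\mu$ of one ball of radius $\tau$. The dividing line is the level $\rho$ of a KDE whose bandwidth is $\tau$ itself. The number of points needed per ball is of order $\log(1/\mu)+d\log d$, even though such a sample may leave a given boundary point farther than $\tau$ from every observation.

Our main contributions are:

1. A sharp condition under which two regular supports are ambient isotopic, and a resulting certificate in terms of precision and recall (Theorem 3.1 and Corollary 3.2).
2. The minimax sample size with its leading constant, jointly in dimension, mass and adversarial noise, together with the breakdown point (Theorem 4.1). The lower bounds require $\mu\le4^{-d}$.
3. Guarantees for an explicit homology estimator under two-sided density bounds, for regular supports (Theorem 4.3) and for submanifolds of small effective codimension (Theorem 4.4).

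Earlier work is discussed in Appendix E.

## 2 Background

**Notation.** We write $B(x,r)$ for the open ball and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. For a compact set $A$, let $d_A$ be the distance to $A$, and let $A^r=\{d_A<r\}$. The Hausdorff distance is $d_H$. We use the uniform kernel and measure the KDE in units of mass:

$$\hat p_h(c)=\frac1n\#\{i:X_i\in B(c,h)\},\qquad p_h(c)=P(B(c,h)).$$

The letter $C$ denotes an absolute constant.

**Precision and recall.** For a real distribution $P$ and a generated distribution $Q$, the precision is $Q(\operatorname{supp}P)$ and the recall is $P(\operatorname{supp}Q)$.

**Reach and regular supports.** A compact set $A$ has reach at least $R$ if every point of $A^R$ has a unique nearest point in $A$ [9]. We call $S\subset\mathbb R^d$ *$\tau$-regular* if

$$S=\{d_A\le\tau\}\quad\text{for a nonempty compact set $A$ of reach at least }2\tau .$$

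We call $A$ the *core* of $S$. It is the set of centers of the $\tau$-balls contained in $S$. Every compact domain bounded by a hypersurface of reach at least $\tau$ is $\tau$-regular (Appendix A). So is the closed $\tau$-neighborhood of a compact submanifold of reach at least $2\tau$, in any codimension.

**Equivalence of supports.** Two sets are *ambient isotopic* if a continuous family of homeomorphisms of $\mathbb R^d$, starting at the identity, carries one onto the other. Such sets have the same components, homology, knotting and linking.

## 3 Robust support estimation at the scale of the reach

**Overview.** Let $\mathcal P(d,\tau,\mu)$ be the class of probability measures $P$ whose support $S$ is $\tau$-regular and which satisfy

$$P(E)\ge\mu\,\frac{\operatorname{vol}(E\cap S)}{\omega_d\tau^d}\quad\text{for all Borel sets }E .$$

Every $\tau$-ball inside $S$ then has mass at least $\mu$. No upper bound or smoothness is imposed on the density. We show that a change of topology must involve a whole $\tau$-ball, so an estimator only has to decide correctly about whole balls.

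### 3.1 Precision and recall certify topology

**Theorem 3.1.** *Let $S,T\subset\mathbb R^d$ be $\tau$-regular. If neither $S\setminus T$ nor $T\setminus S$ contains an open ball of radius $\tau$, then $S$ and $T$ are ambient isotopic.*

**Corollary 3.2.** *Let $P,Q\in\mathcal P(d,\tau,\mu)$. If the precision and the recall both exceed $1-\mu$, then the supports of $P$ and $Q$ are ambient isotopic.*

The radius $\tau$ and the value $1-\mu$ are sharp in every dimension (Section 5).

### 3.2 The estimator

Given $\tau$ and a bound $\rho$ on the noise fraction, form the superlevel set

$$\hat H=\{c:\hat p_\tau(c)>\rho\}.$$

Call a $\tau$-regular set with core $A'$ *compatible* with the data if

$$A'\subset\hat H\subset (A')^{2\tau}.$$

Let $\hat S$ be any compatible set, or an arbitrary set if none exists. This rule does not use $\mu$.

**Proposition 3.3.** *Any two compatible sets are ambient isotopic.*

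### 3.3 An explicit estimator of homology

The rule above involves a search over regular sets. An explicit alternative, in the style of [10], keeps the features of the KDE that persist between two levels $t_1\ge t_2$:

$$\widehat{\mathcal H}(h,t_1,t_2)=\operatorname{im}\big(H_*(\{\hat p_h\ge t_1\})\to H_*(\{\hat p_h\ge t_2\})\big).$$

We will use it with $h$ equal or close to $\tau$.

## 4 The sharp threshold with robustness

We use the sampling and noise models of [3].

**Assumption 1.** The clean data $X_1^0,\dots,X_n^0$ are IID from $P$.

**Assumption 2.** The observed data $X_1,\dots,X_n$ differ from the clean data in at most $\rho n$ positions. The adversary knows $P$, sees the clean data, and may randomize.

Let $R_n$ be the minimax probability of returning a set that is not ambient isotopic to $\operatorname{supp}P$. The infimum is over all estimators, and the supremum is over $P\in\mathcal P(d,\tau,\mu)$ and all adversaries. Put

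$$\Lambda=\log\frac1\mu+\frac d2\log d,\qquad I(r)=1-r+r\log r,\qquad n^*=\frac{\Lambda}{\mu\, I(2\rho/\mu)},$$

with $I(0)=1$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. For every $r\in[0,1)$ and $\varepsilon\in(0,1)$ there is $\Lambda_0=\Lambda_0(r,\varepsilon)$ such that (i) and (ii) hold whenever $\Lambda\ge\Lambda_0$ and $\rho=r\mu/2$.*

*(i) If $n\ge(1+\varepsilon)n^*$, then for every $P\in\mathcal P(d,\tau,\mu)$, the set $\hat S$ is ambient isotopic to $\operatorname{supp}P$ with probability at least $1-e^{-\varepsilon\Lambda/4}$.*

*(ii) If $\mu\le4^{-d}$ and $n\le(1-\varepsilon)n^*$, then $R_n\ge\frac12-\varepsilon$.*

*(iii) For any $d$, any $\mu\le4^{-d}$ and any fixed $\rho>\mu/2$, we have $\liminf_{n\to\infty}R_n\ge\frac12$.*

*Parts (ii) and (iii) hold even for uniform distributions, and even if only the homology groups are to be estimated.*

The condition $\mu\le4^{-d}$ says that the class has room for a support that is a ball of radius $4\tau$. The cutoff $\Lambda_0$ does not depend on $d$.

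The term $\log(1/\mu)$ is the usual coupon-collector cost. The term $\frac d2\log d$ arises because two $\tau$-balls become nearly disjoint in volume once their centers are a large multiple of $\tau/\sqrt d$ apart. A cavity therefore has roughly $d^{d/2}/\mu$ places to hide.

**Remark 4.2.** Our upper bounds use Assumption 2 only through one consequence: the noise changes the count in each ball by at most $\rho n$. They therefore allow much more noise in total if it is scattered.

Applying part (i) to both samples decides whether the real and generated supports are isotopic. The proof of part (ii) shows that this decision needs the same number of real samples, even when the generator is known.

The explicit estimator also needs only polynomially many points per ball, in terms of $d$, $\log(1/\mu)$ and the density ratio.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold, and let $P\in\mathcal P(d,\tau,\mu)$ have a density bounded by $K\mu/(\omega_d\tau^d)$. Put $\gamma=\mu/(160K)$ and let $\alpha\in(0,1)$. If*

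$$\rho\le\gamma,\qquad n\ge C\gamma^{-1}\big(d\log(1/\gamma)+\log(1/\alpha)\big),$$

*then $\widehat{\mathcal H}(\tau,\mu/4,3\gamma)\cong H_*(\operatorname{supp}P)$ with probability at least $1-\alpha$.*

We next turn to supports without interior.

**Assumption 3.** The support $M\subset\mathbb R^D$ is a smooth compact $d$-manifold without boundary, of reach at least $\tau$. The density of $P$ on $M$ lies in $[a,Ka]$. The second fundamental form satisfies $\|\mathrm{II}(v,\cdot)\|_{\rm HS}^2\le\kappa/\tau^2$ for every unit tangent vector $v$.

We call $\kappa$ the *effective codimension*. One can always take $\kappa=D-d$. For a product of manifolds one can take the largest $\kappa$ among the factors, so the standard torus $T^d\subset\mathbb R^{2d}$ has $\kappa=1$.

**Theorem 4.4.** *Suppose Assumptions 1–3 hold, and put*

$$\mu=a\omega_d\tau^d,\qquad b=1+\kappa+\log K,\qquad \gamma=\mu\exp(-150\,b^{1/3}d^{2/3}).$$

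*Assume $b\le240^{-3}d$. There are explicit $h$ and $t_1$, depending only on $d,\tau,\mu,b$, with the following property. If*

$$\rho\le\gamma,\qquad n\ge C\gamma^{-1}\big(D\log(1/\gamma)+\log(1/\alpha)\big),$$

*then $\widehat{\mathcal H}(h,t_1,3\gamma)\cong H_*(M)$ with probability at least $1-\alpha$.*

When $b=o(d)$, we have $\gamma=\mu e^{-o(d)}$. The mass of one $\tau$-ball then governs this problem as well, up to a subexponential factor.

## 5 Sanity checks with toy distributions

**Dropping one mode.** Let $P$ be uniform on $N\ge2$ closed $\tau$-balls whose centers are at least $4\tau$ apart. Let $Q$ be uniform on $N-1$ of them. Both belong to $\mathcal P(d,\tau,1/N)$. The precision is $1$, the recall is $1-1/N$, and the supports have different numbers of components. Hence Theorem 3.1 and Corollary 3.2 are sharp.

**The sample need not be dense.** Keep this $P$, with $N=4^d$, and fix a boundary point $x$. Two $\tau$-balls whose centers are $\tau$ apart meet inside a ball of radius $\sqrt3\,\tau/2$. Thus

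$$P(B(x,\tau))\le(3/4)^{d/2}\mu .$$

Any guarantee that requires a $\tau$-dense sample needs at least of order $(4/3)^{d/2}/\mu$ points. Theorem 4.1 needs $O(d\log d)/\mu$. At that size, with probability tending to one as $d\to\infty$, no clean observation lies within $\tau$ of $x$.

**Dropping one sphere.** Compare the uniform distributions on $N$ and on $N-1$ well-separated $d$-spheres of radius $\tau$, as in [8]. They satisfy Assumption 3 with $\kappa=1$ and $K=2$, where $a$ is the density of the first. Their total variation distance is $1/N\le\mu\sqrt{2\pi(d+1)}$.

Distinguishing them requires $n\gtrsim1/(\mu\sqrt d)$ and $\rho\lesssim\mu\sqrt d$. So for $\kappa\ge1$, $K\ge2$ and $b=o(d)$, the noise tolerance in Theorem 4.4 is optimal up to $e^{o(d)}$. At fixed confidence, its sample size is optimal up to $e^{o(d)}D\log(1/\mu)$.

## 6 Conclusions

For regular supports with a density bounded below, one ball is the smallest unit of topological signal. Its mass determines the precision and recall that certify a generator's topology. It also determines the breakdown point and, together with the dimension, the minimax sample size. These limits are attained from a KDE whose bandwidth equals the regularity radius.

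# Appendix

We rescale so that $\tau=1$ in Appendices A–D.

## A More background on reach

Let $A$ have reach at least $R$. We use two facts from [9, Theorem 4.8].

- The nearest-point map $\pi_A$ is continuous on $A^R$.
- Let $0<d_A(z)<R$, $a=\pi_A(z)$ and $u=(z-a)/|z-a|$. Then $d_A(a+tu)=t$ for $0\le t\le R$, and $\pi_A(a+tu)=a$ for $t<R$.

Now let $S$ be regular with core $A$. Then $\partial S=\{d_A=1\}$. For $x\in\partial S$, put $\nu(x)=x-\pi_A(x)$. By the two facts, the map

$$\Phi(x,t)=\pi_A(x)+t\nu(x)\tag{1}$$

is a homeomorphism from $\partial S\times(0,2)$ onto $A^2\setminus A$. The *inner ball* $B(x-\nu(x),1)$ lies in $S$. The *outer ball* $B(x+\nu(x),1)$ misses $S$, since its center is at distance $2$ from $A$. Both $S$ and $A^2$ deformation retract onto $A$ along the rays of $\Phi$.

Conversely, let $S$ be a compact domain bounded by a hypersurface of reach at least $1$, with outer normal $\nu$. Put $A=\{c:B(c,1)\subset S\}$. A point $z\in A^2\setminus A$ has the form $x+t\nu(x)$ with $x\in\partial S$ and $|t|<1$. The set $A$ contains $x-\nu(x)$ and misses $B(x+\nu(x),2)$. So $x-\nu(x)$ is the unique nearest point to $z$, at distance $1+t$. Hence $S$ is regular with core $A$.

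## B Details and proofs for Section 3

**Lemma B.1.** *Let $S,T$ be regular with cores $A,A'$. If $d_H(A,A')<2$, then $S$ and $T$ are ambient isotopic.*

*Proof.* Fix $\ell$ with $d_H(A,A')<\ell<2$, and put

$$\psi=d_A+d_{A'},\qquad W=\{\psi\le\ell\}.$$

The definition of $W$ is symmetric in the two cores, so it suffices to show that $S$ is ambient isotopic to $W$.

Fix $x\in\partial S$, and write $a=\pi_A(x)$ and $\nu=\nu(x)$. On $[0,2]$, the function

$$t\mapsto\psi(a+t\nu)=t+d_{A'}(a+t\nu)$$

is nondecreasing, because $d_{A'}$ is 1-Lipschitz. It is below $\ell$ at $0$ and above $\ell$ at $2$.

It takes the value $\ell$ only once. Otherwise it does so at $t_1<t_2$. Put $z_i=a+t_i\nu$, and let $a'$ be a nearest point of $A'$ to $z_2$. Then

$$|z_1-a'|\ge d_{A'}(z_1)=\ell-t_1=|z_1-z_2|+|z_2-a'|.$$

Equality in the triangle inequality forces $a'=a+\ell\nu$. This gives $d_A(a')=\ell>d_H(A,A')$, a contradiction.

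Call the unique solution $t(x)\in(0,2)$. The function $t(\cdot)$ has a closed graph in the compact set $\partial S\times[0,2]$, so it is continuous. Since $A\subset W\subset A^2$, we have

$$W=A\cup\{\Phi(x,t):t\le t(x)\},\qquad S=A\cup\{\Phi(x,t):t\le1\}.$$

Choose $[t_-,t_+]\subset(0,2)$ whose interior contains $1$ and all values $t(x)$. For $\lambda\in[0,1]$, act on the ray of $x$ by the two-piece linear homeomorphism of $[t_-,t_+]$ that fixes the endpoints and sends $1$ to $1-\lambda+\lambda t(x)$. Extend by the identity. By (1), this is an ambient isotopy from $S$ to $W$. ∎

*Proof of Theorem 3.1.* If some $a\in A$ has $d_{A'}(a)\ge2$, then $B(a,1)\subset S\setminus T$. The same holds with the two sets exchanged. The hypothesis and compactness therefore give $d_H(A,A')<2$, and Lemma B.1 applies. ∎

*Proof of Corollary 3.2.* A unit ball in $\operatorname{supp}P\setminus\operatorname{supp}Q$ has $P$-mass at least $\mu$, so it forces the recall to be at most $1-\mu$. The argument for precision is the same. ∎

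*Proof of Proposition 3.3.* The cores satisfy $A\subset\hat H\subset(A')^2$ and $A'\subset\hat H\subset A^2$. By compactness, $d_H(A,A')<2$. ∎

## C Details and proofs for Theorem 4.1

Put $k=n\mu$, so that $2\rho n=rk$ in parts (i) and (ii). Asymptotic notation refers to $\Lambda\to\infty$ with $r,\varepsilon$ fixed. It is uniform in all other parameters.

If $d>\sqrt\Lambda$, then $\Lambda\ge\frac d2\log d\ge\frac d4\log\Lambda$. Hence $d\le4\Lambda/\log\Lambda$ in all cases, and

$$d\log\log\Lambda=o(\Lambda).\tag{2}$$

### C.1 The upper bound

Let $S=\operatorname{supp}P$ have core $A$. It suffices to prove that, with the stated probability,

$$\text{every ball }B(c,1)\text{ with }c\in A\text{ contains more than }rk\text{ clean points.}\tag{3}$$

Indeed, each such ball then contains more than $\rho n$ observed points. A unit ball centered outside $A^2$ misses $S$, so it contains at most $\rho n$ observed points. Thus $S$ is compatible, and Proposition 3.3 applies to every choice of $\hat S$.

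**Thinning.** The measure $P_*=(\mu/\omega_d)\operatorname{vol}|_S$ satisfies $P_*\le P$. Mark each clean point independently with probability $dP_*/dP$ at that point. The number $N(E)$ of marked points in a set $E\subset S$ is binomial with mean $k\operatorname{vol}(E)/\omega_d$.

**Two nets.** Put $\xi=1/\log\Lambda$. Let $\mathcal N_1$ and $\mathcal N_2$ be maximal subsets of $A$ with separations $\xi/\sqrt d$ and $\xi/d$. Balls of half these radii around the net points are disjoint and lie in $S$. Since $\operatorname{vol}(S)\le\omega_d/\mu$, equation (2) gives

$$|\mathcal N_1|\le\mu^{-1}(2\sqrt d/\xi)^d=e^{\Lambda+o(\Lambda)},\qquad|\mathcal N_2|\le\mu^{-1}(2d/\xi)^d\le e^{2\Lambda+o(\Lambda)}.$$

For each $c_2\in\mathcal N_2$, fix $c_1\in\mathcal N_1$ within $\xi/\sqrt d$ of it, and put

$$E(c_2)=B(c_1,1)\setminus B(c_2,1-\xi/d).$$

Translating a unit ball by $u$ uncovers volume at most $\omega_{d-1}|u|\le\sqrt d\,\omega_d|u|$. Shrinking its radius by $\xi/d$ removes volume at most $\xi\omega_d$. Therefore $\operatorname{vol}E(c_2)\le2\xi\omega_d$.

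**Union bounds.** Choose $\delta=\delta(r,\varepsilon)>0$ such that $r+\delta<1$ and

$$I(r+\delta)\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,I(r).$$

Note that $k\ge(1+\varepsilon)\Lambda/I(r)\ge\Lambda$. For large $\Lambda$, the binomial Chernoff bounds give

$$\mathbb P\big(N(B(c_1,1))\le(r+\delta)k\big)\le e^{-kI(r+\delta)}\le e^{-(1+\varepsilon/2)\Lambda},$$

$$\mathbb P\big(N(E(c_2))\ge\delta k\big)\le(2e\xi/\delta)^{\delta k}\le e^{-4\Lambda}.$$

Summing over the two nets, the probability that any of these events occurs is at most $e^{-\varepsilon\Lambda/4}$ for large $\Lambda$.

Suppose none occurs. Given $c\in A$, choose $c_2\in\mathcal N_2$ within $\xi/d$ of $c$. Then $B(c,1)\supset B(c_2,1-\xi/d)$, so

$$N(B(c,1))\ge N(B(c_1,1))-N(E(c_2))>rk.$$

This proves (3) and part (i). ∎

### C.2 The lower bound

**The hypotheses.** Put $R=\mu^{-1/d}\ge4$. Let $P_\circ$ be uniform on the closed ball $S_\circ=\bar B(0,R)$. For $|c|\le R-3$, let $P_c$ be uniform on $S_c=S_\circ\setminus B(c,1)$.

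The set $S_c$ is regular with core $\bar B(0,R-1)\setminus B(c,2)$. Indeed, the only point without a unique nearest point in this core is $c$, at distance $2$. All these distributions belong to $\mathcal P(d,1,\mu)$. The set $S_\circ$ is contractible, whereas $S_c$ has the homology of a $(d-1)$-sphere.

Let $\lambda$ be the uniform distribution on $\bar B(0,R-3)$. Put $m=\lfloor\rho n\rfloor$ and $J=2m$, so that $rk-2<J\le rk\le k$. Let $E_c$ be the event that exactly $J$ clean points lie in $B(c,1)$. Its probability $q$ under $P_\circ^n$ does not depend on $c$. Define

$$Z=q^{-1}\int\mathbf 1_{E_c}\,d\lambda(c).$$

**Lemma C.1.** *Under the hypotheses of part (ii) and the law $P_\circ^n$, we have $\mathbb EZ=1$ and $\mathbb EZ^2\le1+o(1)$.*

*Proof.* The first claim is Fubini's theorem. For the second, note that $k=O(\Lambda)$. Also $d\le L:=\log(1/\mu)$, so $\Lambda\le L+L\log L$. Hence $k\mu=o(1)$.

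*One ball.* Put $q_0=e^{-k}k^J/J!$. Since $J/n\le\mu\le1/4$,

$$q=\binom nJ\mu^J(1-\mu)^{n-J}\ge\frac{k^J}{J!}(1-\mu)^n\ge q_0e^{-k\mu}.\tag{4}$$

Stirling's bound gives $-\log q_0\le kI(J/k)+O(\log\Lambda)$. Moreover,

$$kI(J/k)-kI(r)=\int_J^{rk}\log\frac kt\,dt\le\int_0^2\log_+\frac kt\,dt=O(\log\Lambda).$$

Since $kI(r)\le(1-\varepsilon)\Lambda$, we obtain

$$1/q\le e^{(1-\varepsilon)\Lambda+o(\Lambda)}.\tag{5}$$

Now write

$$\mathbb EZ^2=\iint q^{-2}\,P_\circ^n(E_c\cap E_{c'})\,d\lambda(c)\,d\lambda(c').$$

We split the integral according to the overlap $\theta=\operatorname{vol}(B(c,1)\cap B(c',1))/\omega_d$.

*Pairs with $\theta>\Lambda^{-3}$.* The intersection lies in a ball of radius $\sqrt{1-|c-c'|^2/4}$, so $\theta\le e^{-d|c-c'|^2/8}$. These pairs therefore satisfy $|c-c'|^2\le24\log\Lambda/d$. Since $R-3\ge R/4$, their $\lambda\otimes\lambda$-measure is at most

$$\mu\left(\frac{384\log\Lambda}{d}\right)^{d/2}=e^{-\Lambda+o(\Lambda)},$$

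where we used (2). The integrand is at most $1/q$. By (5), these pairs contribute $o(1)$.

*Pairs with $\theta\le\Lambda^{-3}$.* Summing over the number $i$ of points in the intersection gives

$$P_\circ^n(E_c\cap E_{c'})=\sum_{i=0}^J\frac{n!\,(\mu\theta)^i(\mu-\mu\theta)^{2J-2i}(1-2\mu+\mu\theta)^{n-2J+i}}{i!\,((J-i)!)^2\,(n-2J+i)!}.$$

Use $n!/(n-2J+i)!\le n^{2J-i}$ and $1/(J-i)!\le J^i/J!$. The sum is then at most

$$q_0^2\,e^{k\theta+4J\mu}\sum_{i\ge0}\frac{(J^2\theta/k)^i}{i!}\le q_0^2\,e^{2k\theta+4k\mu}.$$

By (4), the integrand is at most $e^{2k\theta+6k\mu}=1+o(1)$. ∎

*Proof of part (ii).* We construct adversaries that produce almost the same data under both hypotheses.

Let $\mathbf M$ be the following law on samples. Draw $c\sim\lambda$ and a uniformly random set of $m$ indices. Fill these indices with independent uniform points of $B(c,1)$, and fill the others with independent points from $P_c$.

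If the truth is $P_c$, the adversary replaces $m$ random observations with uniform points of $B(c,1)$. Averaged over $c\sim\lambda$, the observed law is exactly $\mathbf M$.

For the truth $P_\circ$, consider the joint law $\Pi$ under which $c\sim\lambda$ and the sample has law $P_\circ^n(\cdot\mid E_c)$. Its sample marginal has density $Z$ with respect to $P_\circ^n$. Given the clean sample, the adversary draws $c$ from its conditional law under $\Pi$, and does nothing if $Z=0$. The ball $B(c,1)$ contains $2m$ points. The adversary chooses $m$ of them at random and replaces them with independent points from $P_c$.

If the clean sample had law $Z\,dP_\circ^n$, the result would have law $\mathbf M$. The actual result is therefore within total variation distance $\frac12\mathbb E|Z-1|$ of $\mathbf M$. This is $o(1)$ by Lemma C.1.

Hence, for every estimator, the error probability under $P_\circ$ and the average error probability under $P_c$ sum to at least $1-o(1)$. ∎

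*Proof of part (iii).* Fix $c$. Under $P_\circ$, the number $N$ of clean points in $B(c,1)$ is $\mathrm{Bin}(n,\mu)$. Since $\rho>\mu/2$, the event $N\le2\lfloor\rho n\rfloor$ has probability tending to one. On this event the adversary replaces $\lceil N/2\rceil$ of those points, chosen at random, with points from $P_c$.

Under $P_c$, the adversary draws $N\sim\mathrm{Bin}(n,\mu)$. On the same event it replaces $\lfloor N/2\rfloor$ random observations with uniform points of $B(c,1)$. Given such an $N$, the two observed laws coincide. Their total variation distance thus tends to zero. ∎

## D Details and proofs for the explicit estimator

### D.1 From population level sets to the sample

**Lemma D.1.** *Suppose Assumptions 1 and 2 hold in $\mathbb R^D$. Let $W_0\subset W_1\subset W_2$ be sets whose inclusions are homotopy equivalences, and let $16\gamma\le m\le1$. Suppose that*

$$W_0\subset\{p_h\ge m\},\qquad\{p_h\ge m/16\}\subset W_1\subset\{p_h\ge10\gamma\},\qquad\{p_h>0\}\subset W_2 .$$

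*If $\rho\le\gamma$ and $n\ge C\gamma^{-1}(D\log(1/\gamma)+\log(1/\alpha))$, then $\widehat{\mathcal H}(h,m/4,3\gamma)\cong H_*(W_0)$ with probability at least $1-\alpha$.*

*Proof.* Let $P_n$ be the clean empirical measure. Balls in $\mathbb R^D$ have VC dimension $D+1$. Put

$$\beta^2=\frac4n\big((D+1)\log(2n+1)+\log(8/\alpha)\big).$$

The relative Vapnik–Chervonenkis inequalities [12, Section 5.1] state that, with probability at least $1-\alpha$, every ball $B$ satisfies

$$P(B)-P_n(B)\le\beta\sqrt{P(B)},\qquad P_n(B)-P(B)\le\beta\sqrt{P_n(B)}.$$

Our sample size makes $\beta^2\le\gamma$. Allowing for the noise, we get

$$\tfrac12p_h-2\gamma\le\hat p_h\le2p_h+2\gamma$$

everywhere. Consequently

$$W_0\subset\{\hat p_h\ge m/4\}\subset W_1\subset\{\hat p_h\ge3\gamma\}\subset W_2 .$$

In homology, the second inclusion is surjective and the third is injective. The image of their composition is thus isomorphic to $H_*(W_1)\cong H_*(W_0)$. ∎

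### D.2 Proof of Theorem 4.3

Let $S=\operatorname{supp}P$ have core $A$, and put $F(c)=\operatorname{vol}(S\cap B(c,1))/\omega_d$.

**Lemma D.2.** *For each $x\in\partial S$, the function $s\mapsto F(x+s\nu(x))$ is nonincreasing on $[-1,1]$.*

*Proof.* Let $y\in\partial S$. The point $x-\nu(x)$ lies in $A$, and $y+\nu(y)$ is at distance $2$ from $A$. The same holds with $x$ and $y$ exchanged. Hence $|x-y\pm(\nu(x)+\nu(y))|\ge2$. Adding the squares gives

$$\langle\nu(x),\nu(y)\rangle\ge1-|x-y|^2/2.\tag{6}$$

Consider a line $z\mapsto x+w+z\nu(x)$ with $w\perp\nu(x)$ and $|w|<1$. Put $e=\sqrt{1-|w|^2}$. The interval $(-1-e,-1+e)$ lies in the inner ball at $x$, and $(1-e,1+e)$ lies in the outer ball.

A boundary point $y$ between these intervals has $|z|\le1-e$, so $|x-y|^2\le2-2e<2$. By (6), the line passes at $y$ from the inner ball of $y$ to the outer ball of $y$. Every crossing thus goes from inside to outside, so there is exactly one.

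Within $(-1-e,1+e)$, the set $S$ is therefore an initial interval. Its intersection with the chord $(s-e,s+e)$ has nonincreasing length for $s\in[-1,1]$. Integrate over $w$. ∎

Take $W_0=A$, $W_1=\{F\ge1/(16K)\}$ and $W_2=A^2$. We have $F=1$ on $A$ and $F=0$ outside $A^2$. By Lemma D.2, the retraction along normal rays preserves $W_1$. Both inclusions are therefore homotopy equivalences.

Since $\mu F\le p_1\le K\mu F$, Lemma D.1 applies with $m=\mu$ and $\gamma=\mu/(160K)$. Finally, $H_*(A)\cong H_*(S)$. ∎

### D.3 Proof of Theorem 4.4

The KDE can be exponentially small on $M$ itself. We show that it is large on a displaced copy of $M$, and that its high values occur only near that copy. Set

$$\eta=120(b/d)^{1/3}\le\tfrac12,\qquad h=\sqrt{1-\eta},\qquad\sigma=\sqrt{\frac{6b}{\eta d}},\qquad\zeta=\frac{64}{\eta}\sqrt{\frac bd}.$$

These satisfy $4\sigma\le\zeta\le\sqrt\eta/20$.

**Step 1: a graph over each tangent ball.** Fix $x\in M$, and use coordinates $(w,z)\in T_xM\times N_xM$ centered at $x$. We use three standard consequences of reach at least $1$.

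- Every $y=(w,z)\in M$ satisfies $|z|\le|y|^2/2$ [9, Theorem 4.18].
- If $|y|<2$, the geodesic distance $t$ from $x$ to $y$ is at most $2\arcsin(|y|/2)$ [11].
- The principal angles $\theta_i$ between $T_xM$ and $T_yM$ are at most $t$ [11].

Along a unit-speed geodesic with velocity $v$, the derivative of the tangent projector has Hilbert–Schmidt norm $\sqrt2\,\|\mathrm{II}(v,\cdot)\|_{\rm HS}$. The squared distance between the projectors at $x$ and $y$ is $2\sum_i\sin^2\theta_i$. Hence $\sum_i\sin^2\theta_i\le\kappa t^2$.

Suppose $y\in M$ lies in the cylinder $\{|w|<1,\ |z|<1\}$, and put $e=\sqrt{1-|w|^2}$. The first fact gives $|z|\le1-e$, and so $|y|^2\le2-2e$. The other two give $t<\pi/2$ and $\cos\theta_i\ge e$.

The projection $y\mapsto w$ from this part of $M$ is therefore a local diffeomorphism. It is proper because $|z|\le1-e$. So it is a covering of the open unit tangent ball, and it has exactly one point over $0$. Thus this part of $M$ is the graph of a function $g$. On $|w|\le h$,

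$$|g|\le1-\sqrt\eta,\qquad\|Dg\|\le\eta^{-1/2},\qquad\|Dg\|_{\rm HS}^2=\sum_i\tan^2\theta_i\le3\kappa/\eta.\tag{7}$$

Let $v\in N_xM$ with $|v|<1$, and let $y=(w,z)\in M$ be within $h$ of $(0,v)$. Then

$$|y|^2<1-|v|^2+2\langle z,v\rangle\le1-|v|^2+|v||y|^2 .$$

Hence $|y|^2<1+|v|<2$ and $|z|<1$, so $y$ lies on the graph.

Let $w$ now be uniform on the tangent ball of radius $h$, and put

$$G(v)=\mathbb P\big(|w|^2+|g(w)-v|^2<h^2\big).$$

By (7), the Jacobian of the graph lies between $1$ and $e^{3\kappa/(2\eta)}$. Therefore

$$\mu h^d\,G(v)\le p_h(x+v)\le\mu h^de^{2b/\eta}\,G(v).\tag{8}$$

**Step 2: concentration.** Put $\bar g(x)=\mathbb Eg(w)$. The point of $M$ over $w$ depends continuously on $(x,w)$, by uniqueness and compactness. So $\bar g$ is a continuous normal field.

The uniform measure on the unit $d$-ball is a coordinate projection of the uniform measure on the sphere $S^{d+1}$. The Poincaré and concentration inequalities on that sphere [13] give, for $L$-Lipschitz $f$,

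$$\operatorname{Var}f(w)\le\frac1d\,\mathbb E|\nabla f|^2,\qquad\mathbb P(f\ge\mathbb Ef+t)\le e^{-dt^2/(2L^2)}.$$

Applying the first inequality to the coordinates of $g$ yields $\mathbb E|g-\bar g|^2\le\sigma^2/2$. Markov's inequality and the second inequality then give

$$\mathbb P(|g-\bar g|\le\sigma)\ge\tfrac12,\qquad\mathbb P(|g-\bar g|\ge\sigma+t)\le e^{-\eta dt^2/2}.\tag{9}$$

**Step 3: the KDE near $\bar g$.** Suppose $|v-\bar g|+\sigma\le u\le\sqrt\eta/10$, and put $\lambda=1-10u^2$. For each $w$ in the first event of (9), the bounds (7) give

$$|g(\lambda w)-v|\le u+10u^2/\sqrt\eta\le2u,\qquad|\lambda w|^2\le h^2-5u^2 .$$

So $\lambda w$ belongs to the event defining $G(v)$. It follows that

$$G(v)\ge\tfrac12\lambda^d\ge\tfrac12e^{-20du^2}.\tag{10}$$

**Step 4: the KDE away from $\bar g$.** Suppose $|v-\bar g|\ge\zeta$. On the event defining $G(v)$, either $|g-\bar g|\ge\zeta/2$ or $|w|^2<h^2-\zeta^2/4$. By (9) and $\zeta\ge4\sigma$,

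$$G(v)\le e^{-\eta d\zeta^2/32}+e^{-d\zeta^2/8}\le2e^{-128b/\eta}.\tag{11}$$

**Step 5: the three sets.** Define

$$W_0=\{x+\bar g(x):x\in M\},\qquad W_1=\{x+v:x\in M,\ v\in N_xM,\ |v-\bar g(x)|\le\zeta\},\qquad W_2=M^1 .$$

By (7), $W_1\subset W_2$. The set $W_2$ is the embedded open unit normal bundle of $M$. Both $W_1$ and $W_2$ deformation retract linearly within normal fibers onto $W_0$, which is homeomorphic to $M$.

Put $m=\frac12\mu h^de^{-120b/\eta}$. We check the hypotheses of Lemma D.1 using (8).

- Equation (10) with $u=\sigma$ gives $p_h\ge m$ on $W_0$.
- Equation (11) gives $p_h\le2\mu h^de^{-126b/\eta}<m/16$ on $W_2\setminus W_1$, because $b/\eta\ge2$.
- We have $p_h=0$ outside $W_2$.
- Equation (10) with $u=2\zeta$, together with $h^d\ge e^{-\eta d}$, gives on $W_1$

$$p_h\ge\tfrac12\mu h^de^{-80d\zeta^2}\ge\tfrac12\mu\,e^{-143b^{1/3}d^{2/3}}\ge16\gamma .$$

The first lower bound in this display is at most $m$, so $16\gamma\le m$. Lemma D.1 proves the theorem with $t_1=m/4$. ∎

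## E Related work

**Reconstruction from dense samples.** Niyogi, Smale and Weinberger [4] recover homology from a union of balls, and their constants were improved in [5, 6]. For a set of reach $R$, sampling gap $\epsilon$ and displacement $\delta$, Attali et al. [6] prove that $\epsilon+\sqrt2\,\delta\le(\sqrt2-1)R$ is the tight condition for that construction. Our estimators apply to samples that violate it, as Section 5 shows. Gorski [17] recovers the first homology of a manifold below the covering threshold by a different method.

**Minimax theory.** The closest statistical results are those of Balakrishnan et al. [7, 8]. They treat manifolds under several noise models, with constants that depend on the dimension. The coupon-collector obstruction appears in [8]. Theorem 4.1 treats full-dimensional supports and identifies the leading constant, the term $\frac d2\log d$ and the dependence on adversarial noise.

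**Robust topological inference.** Existing approaches use the distance to a measure [14], median-of-means distances [15], degree-Čech complexes [16] and thresholded KDEs [3, 10]. The two-level image and the nesting argument in Lemma D.1 follow [10].

**Isotopy.** Chazal, Lieutier, Rossignac and Whited [18] relate hypersurfaces whose Hausdorff distance is below their reach. Isotopy of offsets is studied in [19]. Lemma B.1 is a statement of this kind for arbitrary sets of positive reach. Applying it to the cores turns a distance condition into the mass condition of Corollary 3.2.

**Other borrowed ideas.** Lemma D.2 is a version, in every dimension, of the observation of Stelldinger and Köthe [20] that blurring a regular planar shape with a small disc preserves its topology. The factor $\frac12d\log d$ and the use of two net scales have a precedent in Dumer's sphere-covering bound [21]. Second-moment comparison with a planted model, and sharing the corruption between two hypotheses, are standard devices.

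## F Limitations

The sharp threshold requires regularity on both sides of the boundary, which is stronger than the one-sided reach assumption in [3]. Some such condition is needed for a uniform guarantee, since one-sided reach allows components of arbitrarily small mass. The factor $1/\mu$ can itself be exponential in the dimension; Theorem 4.1 shows that it cannot be avoided.

The estimator attaining the threshold needs $\tau$ and $\rho$, and we make no claim about its running time. Corollary 3.2 concerns the population scores. We do not claim that those scores can be estimated accurately from $n^*$ samples.

Theorem 4.4 is an asymptotic statement with large, unoptimized constants, and it does not cover arbitrary effective codimension. All results apply to the distribution in the space where the KDE is computed, after any embedding or projection.
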